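# How Often Does the K-means Algorithm Find a Local Optimum? Exact Limit Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-means algorithm can stop at a clustering that is improved by moving a single point. We study how common this is on $N$ independent samples from a positive continuous density on a convex body, for any smooth Bregman divergence. The limit laws depend only on the Jacobian $J$ of the population K-means map. In every dimension, near a nondegenerate fixed point of that map, the expected number of clusterings at which K-means can stop tends to $1/|\det(I-J)|$. The expected number that no single move improves tends to $e^{-\operatorname{tr}J}/|\det(I-J)|$. Near a stable fixed point with a simple leading eigenvalue, K-means misses these local optima with probability bounded away from zero, even with restarts, while a repair takes only $O_{\mathbb P}(1)$ further iterations. Under a geometric condition that always holds on the line, we obtain the success probabilities exactly. For uniform data on an interval, K-means returns a local optimum with limiting probability $e^{-(K-1)/4}$ and the global optimum with limiting probability $\sqrt K/2^{K-1}$.

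## 1. Introduction

The K-means algorithm (Lloyd, 1982) is usually described as a method that finds a local optimum. Li, Metel and Takeda (2025) examined this description for two notions of local optimality: a continuous one (C-local), and a discrete one (D-local) that forbids improvement by moving one point. The latter is the stopping condition of Hartigan's method (Hartigan, 1975; Telgarsky and Vattani, 2010). They showed that K-means guarantees neither, and proposed modifications, D-LO and Min-D-LO, that reach a D-local solution at the same cost per iteration. On their real datasets, the output of K-means was always C-local and often not D-local.

One might expect the distinction to disappear in large samples, because one point moves a center by only $O(1/N)$. However, the points nearest to a cluster boundary also lie at distance of order $1/N$ from it. This leads to the question studied here:

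*On a large random sample, how many local optima are there, how likely is K-means to find one, and what does it cost to make sure?*

Earlier work addresses other scales or regimes. Pollard (1982) proved a central limit theorem for the optimal centers. Its scale $N^{-1/2}$ does not distinguish the local optima that we count. Lederman et al. (2026) showed that with high dimension and high noise, nearly every partition is a K-means fixed point, while no incorrect partition is D-local. In the worst case, finding a D-local solution is PLS-hard (Manthey et al., 2024).

The closest work is that of Lyu, Xiao and Jia (2026). They introduce $r$-point local optimality and show, for fixed $K$ and $d$, that only $O_{\mathbb P}(\log N)$ points can take part in an improving pair of moves at a D-local solution. Their distributional assumptions are weaker than ours, but they do not count local optima, compute success probabilities, or bound the number of iterations. We know of no earlier exact formula for these counts or probabilities.

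**Our contribution**

- We compute the limiting expected numbers of C-local and D-local solutions in every dimension. The number of improving moves at a typical C-local solution is asymptotically Poisson with mean $\operatorname{tr}J$ (Theorem 3.1 and Corollary 3.2).
- We show that the failure of K-means to reach a D-local solution persists as $N\to\infty$ in every dimension, and that restarts do not remove it (Theorem 4.2).
- For a class that includes all one-dimensional problems, we show that K-means is D-local with limiting probability $e^{-\operatorname{tr}J/2}$. It finds the best nearby clustering with limiting probability $\sqrt{\det(I-J)}$ (Theorem 4.4).
- We prove that near a stable population solution, D-LO and Min-D-LO add only $O_{\mathbb P}(1)$ iterations to K-means (Theorem 4.5).

**Notation.** Limits are taken as $N\to\infty$ with $K\ge2$ and $d\ge1$ fixed. We write $|\cdot|$ for the Euclidean norm, $\#$ for cardinality, and $O_{\mathbb P}$ for order in probability. The letters $A$ and $\kappa$ denote large and small positive constants that may change from line to line.

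## 2. Preliminaries

### 2.1 Problem Formulation

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. The points $x_1,\dots,x_N$ are independent samples from a law $\mu$ on $\Omega$ whose density $p$ is continuous and positive on $\Omega$. Let $\phi$ be $C^2$, with positive definite Hessian, on an open convex neighborhood of $\Omega$. The dissimilarity measure is the Bregman divergence
$$D(x,c)=\phi(x)-\phi(c)-\nabla\phi(c)^\top(x-c).$$
The squared Euclidean distance corresponds to $\phi(x)=|x|^2$.

An *assignment* $P$ is a partition of the sample into $K$ labelled nonempty clusters. The optimal center of a cluster is its mean (Banerjee et al., 2005). We write $C_P$ for the tuple of means and $F(P)$ for the sum of the divergences of the points from their means.

Let $\Omega^K_{\ne}$ be the set of tuples $C=(c_1,\dots,c_K)$ of distinct points of $\Omega$. Define margins and cells by
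$$g_{ij}(x;C)=D(x,c_j)-D(x,c_i),\qquad V_i(C)=\{x\in\Omega: g_{ij}(x;C)\ge0\ \text{for all }j\},$$
with ties given to the smallest index. Each margin is affine in $x$. One K-means iteration replaces $C$ by the tuple $G_N(C)$ of sample means of the cells.

### 2.2 Local Optimality Conditions

An assignment $P$ is a *fixed point* if it is the partition into the cells of $C_P$. Let $\mathcal F_N$ be the set of fixed points, and let $\mathcal F_N(U)$ be the set of those with $C_P\in U$.

Following Li et al. (2025), $P$ is *C-local* if it is a local minimum of $F$ over fractional assignments. It is *D-local* if $\operatorname{imp}(P)=0$, where $\operatorname{imp}(P)$ counts the single-point moves that strictly decrease $F$. It is *$r$-point local* if no reassignment of at most $r$ points decreases $F$ (Lyu et al., 2026). D-local assignments are C-local (Li et al., 2025, Proposition 2.5).

Whenever K-means stops at an assignment that is not D-local, D-LO and Min-D-LO make one improving single-point move and resume K-means. They differ only in which move they choose.

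**Lemma 2.1.** Almost surely, an assignment is C-local if and only if it is a fixed point.

### 2.3 The Population Map

Let $G(C)$ be the tuple of $\mu$-means of the cells $V_k(C)$. A solution of $G(C^*)=C^*$ is an *equilibrium*. Given one, put $m_k=\mu(V_k(C^*))$ and equip $\mathbb R^{dK}$ with
$$\langle u,u'\rangle=\sum_k m_k\,u_k^\top\nabla^2\phi(c_k^*)\,u'_k,\qquad \|u\|^2=\langle u,u\rangle.$$
For $x\in\Omega$ and $i\ne j$, let $a_{ij}(x)\in\mathbb R^{dK}$ have block $i$ equal to $-(x-c_i^*)/m_i$, block $j$ equal to $(x-c_j^*)/m_j$, and all other blocks zero. Moving $x$ from cluster $i$ to cluster $j$ shifts the centers by about $a_{ij}(x)/N$.

Let $\Gamma_{ij}$ be the intersection of the closed cells $i$ and $j$ of $C^*$. On this interface define
$$\sigma_{ij}(dx)=\frac{p(x)\,\mathcal H^{d-1}(dx)}{|\nabla\phi(c_i^*)-\nabla\phi(c_j^*)|},$$
where $\mathcal H^{d-1}$ is surface measure (counting measure if $d=1$). The next lemma is the Bregman form of a computation of Pollard (1982).

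**Lemma 2.2.** The map $G$ is continuous on $\Omega^K_{\ne}$ and is $C^1$ near $C^*$. Its Jacobian at $C^*$ is
$$Ju=\sum_{i<j}\int_{\Gamma_{ij}}a_{ij}\,\langle a_{ij},u\rangle\,d\sigma_{ij}.\tag{1}$$

Thus $J$ is self-adjoint and positive semidefinite, with
$$\tau:=\operatorname{tr}J=\sum_{i<j}\int\|a_{ij}\|^2\,d\sigma_{ij}>0.$$
We call $C^*$ *nondegenerate* if $\det(I-J)\ne0$, and *stable* if the largest eigenvalue $\lambda$ of $J$ is less than $1$. Throughout, $U$ is a sufficiently small fixed closed $\|\cdot\|$-ball around $C^*$. Both lemmas are proved in Appendix A.

## 3. The Number of Locally Optimal Solutions

The proofs for this section are in Appendix B.

### 3.1 Counting Formulas

**Theorem 3.1.** Let $C^*$ be nondegenerate. Then
$$\mathbb E\,\#\mathcal F_N(U)\to\frac1{|\det(I-J)|},$$
and for every integer $m\ge0$,
$$\mathbb E\,\#\{P\in\mathcal F_N(U):\operatorname{imp}(P)=m\}\to\frac{e^{-\tau}\tau^m}{m!\,|\det(I-J)|}.$$

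**Corollary 3.2.** Suppose that all equilibria are nondegenerate. Then there are finitely many, and the expected total numbers of C-local and D-local assignments tend respectively to
$$\sum_{C^*}\frac1{|\det(I-J(C^*))|}\qquad\text{and}\qquad\sum_{C^*}\frac{e^{-\operatorname{tr}J(C^*)}}{|\det(I-J(C^*))|}.$$

Call $P\in\mathcal F_N(U)$ *best* if its loss is strictly smaller than that of every other element of $\mathcal F_N(U)$.

**Theorem 3.3.** Let $C^*$ be stable. With probability tending to one, $\mathcal F_N(U)$ has a best element. The elements of $\mathcal F_N(U)$ differ from one another in $O_{\mathbb P}(1)$ labels, and their losses differ by $O_{\mathbb P}(1/N)$. The expected number of $r$-point local elements tends to a limit $\beta_r$, and $\beta_r\downarrow1$ as $r\to\infty$.

### 3.2 The Boundary Process

These results rest on a description of the sample as seen from a fixed point $P$. If $x_n$ lies in cluster $i$ and $j\ne i$, record the possible move of $x_n$ to cluster $j$ as the *mark*
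$$z=(i,j,x_n,t),\qquad t=N g_{ij}(x_n;C_P).$$
Write $a_z=a_{ij}(x_n)$ and $t_z=t$. For a finite set $S$ of marks, put $a_S=\sum_{z\in S}a_z$ and $t_S=\sum_{z\in S}t_z$.

We show that the marks at a typical fixed point converge to the Poisson process $\Pi$ with intensity $\sigma_{ij}(dx)\,dt$ on $t>0$, for each ordered pair $i\neq j$. In the limit, making the moves in $S$ changes $NF$ by $t_S-\frac12\|a_S\|^2$. We call $S$ *improving* if this quantity is negative. One K-means iteration replaces $S$ by
$$\Psi(S)=\{z:\ t_z<\langle a_z,a_S\rangle\}.\tag{2}$$

The determinant comes from a counting identity in the spirit of the Kac–Rice formula (see Azaïs and Wschebor, 2009). For a smooth random map, that formula contains a Jacobian factor which would cancel the determinant. Here $G_N$ is locally constant, so the factor equals one and the determinant remains.

## 4. The Output of the K-means Algorithm

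The output of K-means is not a typical fixed point, because it depends on the direction from which the iterates arrive. In this section $C^*$ is stable and
$$\mathcal B=\{C\in\Omega^K_{\ne}:G^s(C)\to C^*\text{ as }s\to\infty\}$$
is its basin. If $\lambda$ is simple, with unit eigenvector $v$, let $\mathcal B_\pm$ be the set of starts $C\in\mathcal B$ for which the direction of $G^s(C)-C^*$ tends to $\pm v$. The proofs are in Appendix C.

**Proposition 4.1.** If $\lambda$ is simple, almost every point of some neighborhood of $C^*$ lies in $\mathcal B_+\cup\mathcal B_-$.

### 4.1 Failure in Every Dimension

**Theorem 4.2.** Suppose that $\lambda$ is simple. There is $\pi_0>0$ such that for every compact $\mathcal K\subset\mathcal B_+\cup\mathcal B_-$,
$$\liminf_{N\to\infty}\mathbb P\big(\text{no K-means run started in }\mathcal K\text{ ends at a D-local assignment}\big)\ge\pi_0.$$

A D-local assignment exists in $U$ with probability tending to one, by Theorem 3.3. Nevertheless, on a positive fraction of samples, even trying every start in $\mathcal K$ does not find one.

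### 4.2 Exact Probabilities

**Definition 4.3.** An equilibrium is *acute* if each interface with $\sigma_{ij}\ne0$ can be given a direction $(i,j)$ so that
$$\langle a_{ij}(x),a_{kl}(y)\rangle>0\qquad\text{for all }x\in\Gamma_{ij},\ y\in\Gamma_{kl}$$
whenever the directed interfaces $(i,j)$ and $(k,l)$ are equal or share an index.

Every equilibrium with $d=1$ is acute. Indeed, if the centers are ordered, both nonzero entries of $a_{k,k+1}$ are negative on $\Gamma_{k,k+1}$. Section 5.2 gives acute examples in every dimension.

**Theorem 4.4.** Let $C^*$ be stable and acute. Then $\lambda$ is simple. Let $\mathcal K$ be a nonempty compact subset of $\mathcal B_+$, or of $\mathcal B_-$. With probability tending to one, all K-means runs started in $\mathcal K$ end at the same assignment $\hat P$. Moreover, $\operatorname{imp}(\hat P)$ converges in distribution to $\mathrm{Poisson}(\tau/2)$, and
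$$\mathbb P(\hat P\text{ is D-local})\to e^{-\tau/2},\qquad \mathbb P(\hat P\text{ is best})\to\sqrt{\det(I-J)}.$$

The proof uses monotonicity in the manner of the no-passing rule of Middleton (1992).

The case $K=2$, $d=1$ provides an independent check. Let $T_l$ be the arrival times of a unit-rate Poisson process. Our square-root formula then amounts to
$$\mathbb P\Big(\sum_{l\le m}T_l\ge\lambda m^2/2\ \text{ for all }m\Big)=\sqrt{1-\lambda}.$$
After a time shift by $\lambda/2$, this is the identity $\mathbb P(\inf_m\sum_{l\le m}(T_l-l\lambda)\ge0)=\sqrt{1-\lambda}\,e^{-\lambda/2}$. Vysotsky (2007; 2008, Section 3.3) obtained it by a different method in a study of sticky particles.

### 4.3 Computational Complexity Analysis

**Theorem 4.5.** Let $\mathcal K\subset\mathcal B$ be compact. The number of iterations that D-LO or Min-D-LO performs after K-means first stops is $O_{\mathbb P}(1)$, uniformly over starts in $\mathcal K$. If $\lambda$ is simple and the start lies in $\mathcal B_+\cup\mathcal B_-$, the ratio of their total iteration count to that of K-means tends to $1$ in probability.

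Li et al. (2025, Theorem 4.5) showed that these methods match the order of the K-means cost per iteration. In the present setting they also match the order of its total cost.

## 5. Examples

In this section $D$ is the squared Euclidean distance and $\mu$ is uniform.

### 5.1 The Interval

**Corollary 5.1.** Let $\Omega=[0,1]$, and identify assignments that differ by a relabelling.

1. The expected numbers of C-local and D-local solutions tend to $4^{K-1}/K$ and $(4/\sqrt e)^{K-1}/K$.
2. Initialize K-means by uniform sampling from the data or by K-means++ (Arthur and Vassilvitskii, 2007). Its output is D-local with probability tending to $e^{-(K-1)/4}$, and globally optimal with probability tending to $\sqrt K/2^{K-1}$.
3. Any fixed number of restarts increases these limiting probabilities by at most a factor of two.

| $K$ | C-local solutions | D-local solutions | Probability of D-local output | Probability of optimal output |
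|---|---|---|---|---|
| 2 | 2 | 1.21 | 0.779 | 0.707 |
| 3 | 5.33 | 1.96 | 0.607 | 0.433 |
| 5 | 51.2 | 6.93 | 0.368 | 0.140 |
| 10 | 26,214.4 | 291.2 | 0.105 | 0.0062 |

The table evaluates the limits in the corollary, which is proved in Appendix C.5. The population problem here has only one equilibrium up to relabelling.

### 5.2 Higher Dimensions

For uniform $\mu$, formula (1) gives
$$\tau=\sum_k\frac1{\operatorname{vol}V_k}\sum_{j\ne k}\int_{\Gamma_{kj}}\frac{|x-c_k^*|^2}{|c_k^*-c_j^*|}\,d\mathcal H^{d-1}.$$
On $\Gamma_{kj}$ we have $|x-c_k^*|\ge h_{kj}:=|c_k^*-c_j^*|/2$. If $V_k$ does not meet $\partial\Omega$, then $\sum_jh_{kj}\mathcal H^{d-1}(\Gamma_{kj})=d\operatorname{vol}V_k$. Each such cell therefore contributes at least $d/2$ to $\tau$. At a nondegenerate equilibrium with $K'$ interior cells, the limiting ratio of the expected D-local and C-local counts is at most $e^{-dK'/2}$.

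For an acute example, let $\Omega=[0,1]\times\Omega'$, where $\Omega'\subset\mathbb R^{d-1}$ has centroid $0$ and lies in the open ball of radius $h=1/(2K)$ around $0$. The $K$ equal slabs form an equilibrium. The inner products in Definition 4.3 are positive multiples of $h^2\pm x_\perp\cdot y_\perp$, so it is acute.

Here $J$ consists of the matrix for the interval together with one block for each principal variance $s_l^2$ of $\Omega'$. That block is $K^2s_l^2$ times the Laplacian of the path on $K$ vertices. Since $4K^2s_l^2<1$, the equilibrium is stable, and Theorem 4.4 applies with $\tau=(K-1)(\frac12+2K^2\sum_ls_l^2)$.

## 6. Conclusion

The gap between K-means fixed points and discrete local optima persists in large samples, and the trace and determinant associated with one population matrix describe it. Near a stable equilibrium, the gap involves boundedly many points and closes after boundedly many further iterations.

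Our results assume fixed $K$ and $d$, compact support and nondegeneracy. The counting formulas hold in every dimension, while the exact output probabilities require acuteness. Whether those probabilities converge at every stable equilibrium remains open.

## References

Arthur, D. and Vassilvitskii, S. k-means++: The advantages of careful seeding. *SODA*, 2007.

Azaïs, J.-M. and Wschebor, M. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. Clustering with Bregman divergences. *JMLR*, 6, 2005.

Hartigan, J. A. *Clustering Algorithms*. Wiley, 1975.

Jentzsch, R. Über Integralgleichungen mit positivem Kern. *J. Reine Angew. Math.*, 141, 1912.

Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A., and Bendory, T. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

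Li, M., Metel, M. R., and Takeda, A. Modified K-means algorithm with local optimality guarantees. *ICML*, 2025. arXiv:2506.06990.

Lloyd, S. Least squares quantization in PCM. *IEEE Trans. Inf. Theory*, 28, 1982.

Lyu, W., Xiao, X., and Jia, Y. Two-point local optimality in k-means via boundary-point screening. arXiv:2610.06182, 2026.

Manthey, B., Morawietz, N., van Rhijn, J., and Sommer, F. Complexity of local search for Euclidean clustering problems. *ISAAC*, 2024.

Middleton, A. A. Asymptotic uniqueness of the sliding state for charge-density waves. *Phys. Rev. Lett.*, 68, 1992.

Pollard, D. A central limit theorem for k-means clustering. *Ann. Probab.*, 10, 1982.

Telgarsky, M. and Vattani, A. Hartigan's method: k-means clustering without Voronoi. *AISTATS*, 2010.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Vysotsky, V. V. The area of exponential random walk and partial sums of uniform order statistics. *J. Math. Sci.*, 147, 2007.

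Vysotsky, V. V. Clustering in a stochastic model of one-dimensional gas. *Ann. Appl. Probab.*, 18, 2008.

## A. Supporting Lemmas

### A.1 Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** Fix a partition of the indices. Its means are almost surely distinct. Given the means, a point in a cluster of size at least two has a conditional density, so it almost surely lies on no bisector $\{g_{ij}=0\}$. A point forming a singleton cluster strictly prefers its own center. Hence, almost surely, no assignment has a point tied between its own center and another.

A fixed point with nonempty clusters and no ties is C-local (Li et al., 2025, Theorem 4.2). Conversely, if a point strictly prefers another center, moving any positive fraction of it there decreases the loss. ∎

The absence of ties also shows that each change of assignment by K-means strictly decreases $F$.

**Proof of Lemma 2.2.** Let $\ell_k$ be the affine tangent to $\phi$ at $c_k$, so that $g_{ij}=\ell_i-\ell_j$. If two bisectors sharing an index coincided, one of three tangents would be a strict convex combination of the other two. This is impossible at its point of tangency, where it strictly exceeds both. Also, each bisector strictly separates two points of $\Omega$, so it meets $\partial\Omega$ in an $\mathcal H^{d-1}$-null set.

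Put $w_k(C)=\int_{V_k(C)}(1,x)\,d\mu$. This function is continuous by dominated convergence, and each cell has positive mass. Thus $G$ is continuous.

Under a perturbation $u$ of $C$, the cell $V_k$ changes only within slabs of width $O(|u|)$ around its bisectors. Any two of these slabs overlap in volume $O(|u|^2)$. Integrating along the normal of each bisector gives
$$Dw_k(C)u=\sum_{j\ne k}\int(1,x)\,\partial_Cg_{kj}(x;C)[u]\,d\sigma_{kj},$$
where the interfaces and their measures are taken at $C$. By the first paragraph, this expression is continuous in $C$.

Since $\partial_cD(x,c)=-\nabla^2\phi(c)(x-c)$, we have
$$\partial_Cg_{ij}(x;C^*)[u]=-\langle a_{ij}(x),u\rangle.\tag{3}$$
The quotient rule now gives (1). ∎

### A.2 Probabilistic Tools

Let $W_k(C)=N^{-1}\sum_n(1,x_n)\mathbf 1[x_n\in V_k(C)]$ and $\Delta=W-w$. Cells are intersections of $K-1$ half-spaces. Hence $\#\mathcal F_N\le N^A$, and the Vapnik–Chervonenkis inequality shows that $\mathbb P(\sup_C|\Delta(C)|>\varepsilon)$ is exponentially small in $N$ for each $\varepsilon>0$.

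We also use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a VC-subgraph class of functions with envelope $\bar f$,
$$\mathbb E\sup_f\Big|\sum_n\big(f(x_n)-\mathbb Ef(x_n)\big)\Big|\le A\big(N\,\mathbb E\bar f^2\big)^{1/2},\tag{4}$$
where $A$ depends only on the VC index. Conditioning on the number of points gives the same bound for a compensated Poisson sum with finite intensity, with $N\mathbb E\bar f^2$ replaced by the integral of $\bar f^2$ against the intensity.

We need a uniform version of the classical local limit theorem.

**Lemma A.1.** Let $q$ range over the probability densities on $\Omega$ that are bounded by a fixed constant. Write $\bar x$ and $\Sigma$ for the mean and covariance of $q$, and $\gamma_\Sigma$ for the centered Gaussian density. Uniformly in $q$ and $y$,
$$n^{d/2}q^{*n}(n\bar x+\sqrt n\,y)-\gamma_\Sigma(y)\to0\qquad(n\to\infty).$$
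Moreover, $n^{d/2}q^{*n}(n\bar x+\sqrt n\,y)\le Ae^{-\kappa|y|^2}$ for $n\ge4$.

**Proof.** The covariances are uniformly positive definite, and $\int|\hat q|^2\le A$ by Plancherel's theorem. We have
$$1-|\hat q(\zeta)|=\min_\theta\int(1-\cos(\zeta\cdot x-\theta))\,q(x)\,dx\ge\kappa\min(|\zeta|^2,1).$$
Indeed, the set where $\zeta\cdot x-\theta$ lies within a small multiple of $\min(|\zeta|,1)$ of $2\pi\mathbb Z$ has mass at most $1/2$.

In the Fourier inversion formula, the region $|\zeta|>1$ therefore contributes an exponentially small amount. On the remaining region, rescaling by $\sqrt n$ gives a Gaussian majorant, and Taylor expansion gives the first claim. It also gives $\sup q^{*n}\le An^{-d/2}$ for $n\ge2$.

For the second claim, split the sum into two halves. One centered half-sum must have norm at least $\sqrt n|y|/2$. Bound the probability of this by Hoeffding's inequality, and bound the density of the other half by $An^{-d/2}$. ∎

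### A.3 Invariant Cones

For a unit vector $v$, put
$$\operatorname{Cone}(v,\alpha)=\{u:\|u-\langle u,v\rangle v\|\le\alpha\langle u,v\rangle\}.$$

**Lemma A.2.** Let $J'$ be self-adjoint and positive semidefinite, with two largest eigenvalues $\lambda_1>\lambda_2$ and leading unit eigenvector $v'$. Fix $\alpha>0$. For small $\varepsilon$, the conditions $u\in\operatorname{Cone}(v',\alpha)$ and $\|u'-J'u\|\le\varepsilon\|u\|$ imply
$$u'\in\operatorname{Cone}\Big(v',\frac{\lambda_1+\lambda_2}{2\lambda_1}\alpha\Big),\qquad\Big(\frac{\lambda_1}{\sqrt{1+\alpha^2}}-\varepsilon\Big)\|u\|\le\|u'\|\le(\lambda_1+\varepsilon)\|u\|.$$
The choice of $\varepsilon$ is uniform over compact families of such $J'$.

**Proof.** Normalize $\langle u,v'\rangle=1$ and put $\varepsilon'=\varepsilon\sqrt{1+\alpha^2}$. The component of $u'$ along $v'$ is at least $\lambda_1-\varepsilon'$, and its orthogonal component has norm at most $\lambda_2\alpha+\varepsilon'$. The upper bound follows from $\|J'\|=\lambda_1$. ∎

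## B. Proofs in Section 3

Choose $U$ so small that, on $U$, the map $G$ is $C^1$, $\|C-G(C)\|\ge\kappa\|C-C^*\|$, and each $V_k(C)$ contains a fixed ball $O_k$. In the stable case, also require $\sup_U\|DG\|<1$. Put
$$\kappa_0=\tfrac12\min_k\mu(O_k),\qquad A_0=\max\Big(1,\sup_{i\neq j,\,x\in\Omega}\|a_{ij}(x)\|\Big).$$

For a property $\mathcal E$ of the sample and a fixed point $P$, define
$$\mathsf Q_N(\mathcal E)=\mathbb E\,\#\{P\in\mathcal F_N(U):\mathcal E\text{ holds}\}.$$
This is a finite measure. It bounds the probability that some $P\in\mathcal F_N(U)$ satisfies $\mathcal E$.

Since $\#\mathcal F_N\le N^A$, sample events of exponentially small probability have $\mathsf Q_N$-measure $o(1)$. Outside such an event, each $O_k$ contains at least $\kappa_0N$ points. In the stable case we may likewise assume $G_N(U)\subset U$, so that K-means started in $U$ ends in $\mathcal F_N(U)$.

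### B.1 A Counting Identity

Choose sets $B_k(C)$, depending measurably on $C$, with $O_k\subset B_k(C)\subset V_k(C)$. Let $q_k$ be the density of $\mu$ conditioned on $B_k(C)$.

Let $\mathcal Z_C$ record, for each $n$, the index $k$ for which $x_n\in B_k(C)$, or the point $x_n$ itself if there is no such index. This record determines the number $\nu_k$ of points in $B_k(C)$, the number $n_k$ of points in $V_k(C)$, and the sum $y_k$ of the points in $V_k(C)\setminus B_k(C)$. Put $\chi_C=\mathbf 1[\min_k\nu_k\ge\kappa_0N]$ and
$$\Lambda_N(C)=\chi_C\prod_kN^{-d/2}n_k^d\,q_k^{*\nu_k}(n_kc_k-y_k).$$
Lemma A.1 gives $\Lambda_N\le A$ for large $N$.

**Lemma B.1.** For every measurable $h\ge0$,
$$\mathbb E\sum_{P\in\mathcal F_N(U)}\chi_{C_P}\,h(C_P,\mathcal Z_{C_P})=N^{dK/2}\int_U\mathbb E\big[h(C,\mathcal Z_C)\Lambda_N(C)\big]\,dC.\tag{5}$$

**Proof.** Split the left side according to which indices lie in each of the $2K$ regions $B_k$ and $V_k\setminus B_k$. For a given allocation, choose one index allocated to each $B_k$. Replace its position, as an integration variable, by the cluster mean $c_k$. The Jacobian is $\prod_kn_k^d$.

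The fixed-point condition now says exactly that every point lies in its allocated region for $C$. Integrating out the remaining points allocated to $B_k(C)$ gives
$$\mu(B_k(C))^{\nu_k}\,q_k^{*\nu_k}(n_kc_k-y_k).$$
The factors $\mu(B_k(C))^{\nu_k}$, the integrals over the other points, and the sum over allocations together form the expectation over $\mathcal Z_C$. ∎

Take $B_k=V_k$. The second part of Lemma A.1 gives $\Lambda_N(C)\le A\exp(-\kappa N\|C-C^*\|^2)$. Thus, for every $M\ge0$,
$$\mathsf Q_N\big(\|C_P-C^*\|\ge M/\sqrt N\big)\le Ae^{-\kappa M^2}+o(1).\tag{6}$$

### B.2 The Poisson Limit

Define marks relative to any $C\in U$ as in Section 3.2, using the cells of $C$. Let $\omega_L(C)$ be the set of marks with $t\le L$, and write $\omega_L(P)=\omega_L(C_P)$. Let $\Pi_L$ be the restriction of $\Pi$ to $t\le L$. We regard these as finite counting measures on a compact space, with the weak topology.

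**Proposition B.2.** For each $L$, the distribution of $\omega_L(P)$ under $\mathsf Q_N$ converges weakly to $|\det(I-J)|^{-1}$ times the law of $\Pi_L$.

**Proof.** Apply (5) with
$$B_k(C)=\{x\in V_k(C):Ng_{kj}(x;C)>L\text{ for all }j\ne k\}.$$
Then $\mathcal Z_C$ determines $\omega_L(C)$. Substitute $C=C^*+\xi/\sqrt N$ and fix $\xi$.

Slice each boundary slab along the level sets $g_{ij}=t/N$. This shows that the intensity of $\omega_L(C)$ converges weakly to $\sigma_{ij}(dx)\,dt$. A given point carries two marks with probability $O(N^{-2})$, because bisectors sharing an index are distinct. Since the points are independent, $\omega_L(C)$ converges in law to $\Pi_L$.

Next, $n_k/N\to m_k$ in probability, while $n_k-\nu_k$ and $y_k$ are $O_{\mathbb P}(1)$. The mean $\bar x_k$ of $q_k$ is $G_k(C)+O(1/N)$. Its covariance tends to the covariance $\Sigma_k$ of $\mu$ conditioned on $V_k(C^*)$. Therefore
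$$\frac{n_kc_k-y_k-\nu_k\bar x_k}{\sqrt{\nu_k}}\to\sqrt{m_k}\,\big((I-J)\xi\big)_k\quad\text{in probability}.$$
By Lemma A.1, $\Lambda_N(C)\to\gamma((I-J)\xi)$ in probability, where
$$\gamma(u)=\prod_km_k^{d/2}\gamma_{\Sigma_k}(\sqrt{m_k}\,u_k)$$
is a probability density on $\mathbb R^{dK}$.

Let $h$ be a bounded continuous function of the configuration. Bounded convergence on $\|\xi\|\le M$, together with (6), shows that (5) tends to
$$\mathbb Eh(\Pi_L)\int\gamma((I-J)\xi)\,d\xi=\frac{\mathbb Eh(\Pi_L)}{|\det(I-J)|}.\qquad∎$$

The same use of (5) and (6) shows that the event that some point carries two marks of $\omega_L(P)$ has $\mathsf Q_N$-measure $o(1)$. For $S\subset\omega_L(P)$, let $P^S$ be the assignment obtained by making the moves in $S$.

Call a configuration *tie-free* if $t_z\ne\langle a_z,a_S\rangle$ for all $z$ and $S$, and $t_S\ne\frac12\|a_S\|^2$ for all nonempty $S$. The process $\Pi_L$ is almost surely tie-free, since its $t$-coordinates have a joint density given everything else. All these comparisons are locally constant at a tie-free configuration, so Proposition B.2 applies to every event defined by them.

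**Lemma B.3.** Fix $L$. Outside an event of $\mathsf Q_N$-measure $o(1)$, the following hold for all $S\subset\omega_L(P)$.

1. $N(C_{P^S}-C_P)=a_S+o(1)$.
2. $N(F(P^S)-F(P))=t_S-\frac12\|a_S\|^2+o(1)$. For $S\ne\emptyset$, the left side and $t_S-\frac12\|a_S\|^2$ are nonzero and have the same sign.
3. If $\|a_S\|\le L/(2A_0)$, one K-means iteration takes $P^S$ to $P^{\Psi(S)}$.

**Proof.** Under $\mathsf Q_N$, the number $\#\omega_L(P)$ is tight, $C_P\to C^*$, and the cluster proportions tend to $m_k$. Part 1 follows from the formula for updating a mean.

For any reassignment $P'$, with sizes $n'_k$ and means $c'_k$, expanding $D$ gives
$$F(P')-F(P)=\sum_{x:\,i\to j}g_{ij}(x;C_P)-\sum_kn'_kD(c'_k,c_k),\tag{7}$$
where the first sum runs over the moved points. This is the several-point form of Lemma 4.1 of Li et al. (2025). Part 1 and Taylor's theorem give the expansion in part 2.

By (3), passing from $C_P$ to $C_{P^S}$ changes $Ng_{ij}(x)$ by $-\langle a_{ij}(x),a_S\rangle+o(1)$, uniformly in $x$. Under the hypothesis of part 3, margins with $t>L$ stay positive. A marked point changes cluster exactly when $t_z<\langle a_z,a_S\rangle+o(1)$.

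Since the weak limit is almost surely tie-free, the $o(1)$ errors affect one of these comparisons only on an event of $\mathsf Q_N$-measure $o(1)$. ∎

### B.3 Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** The first claim is the convergence of total mass in Proposition B.2.

Moving at most $r$ points shifts the means by at most $Ar/N$. All margins in (7) are nonnegative, so an improving reassignment of this size uses only marks with $t\le Ar^2$. By Lemma B.3, for a large fixed $L$ and outside $\mathsf Q_N$-measure $o(1)$,
$$\operatorname{imp}(P)=\#\{z\in\omega_L(P):t_z<\tfrac12\|a_z\|^2\}.$$
For $\Pi_L$, this count is Poisson with mean $\sum_{i\ne j}\int\frac12\|a_{ij}\|^2d\sigma_{ij}=\tau$. ∎

**Proof of Corollary 3.2.** Suppose that $C^l\in\Omega^K_{\ne}$ converges to $C$ and that
$$\int_{V_k(C^l)}(x-c_k^l)\,d\mu\to0\qquad\text{for all }k.$$
We claim that $C$ is an equilibrium. By continuity, it suffices to show that its centers are distinct.

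Otherwise, consider all the centers that tend to some repeated limit $c$. Their cells cover a fixed neighborhood of $c$ in $\Omega$. Along a subsequence, one of these cells, say $V_k(C^l)$, has mass at least $\kappa$. Its mean is then within $o(1)$ of $c_k^l$. The bisector between $c_k^l$ and another center tending to $c$ passes within $o(1)$ of that mean.

However, $p$ is bounded, so a set of mass at least $\kappa$ lying on one side of a hyperplane has its mean at a distance bounded below from the hyperplane. This contradiction proves the claim.

The claim shows that the set of equilibria is compact. Nondegenerate equilibria are isolated, so there are finitely many. It also shows that, when $\sup|\Delta|$ is small enough, the centers of every sample fixed point lie in one of the balls $U$ around the equilibria. The exceptional event is exponentially unlikely, and $\#\mathcal F_N\le N^A$. Sum Theorem 3.1 over disjoint balls and apply Lemma 2.1. ∎

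### B.4 Proof of Theorem 3.3

Let $\mathcal G(\varepsilon,R)$ be the property that, for all $C\in U$,
$$\big\|G_N(C)-C_P-\big(G(C)-G(C_P)\big)\big\|\le\varepsilon\max\big(\|C-C_P\|,R/N\big).$$

**Lemma B.4.** For every $\varepsilon>0$,
$$\lim_{R\to\infty}\limsup_{N\to\infty}\mathsf Q_N(\mathcal G(\varepsilon,R)\text{ fails})=0.$$

**Proof.** Fix $C\in U$. For $\|C'-C\|\le r$, the cells of $C'$ differ from those of $C$ only within fixed slabs of total mass at most $Ar$. By (4),
$$\mathbb E\sup_{\|C'-C\|\le r}|\Delta(C')-\Delta(C)|\le A\sqrt{r/N}.$$
Let $\mathrm{Bad}(C)$ be the event that $|\Delta(C')-\Delta(C)|>\varepsilon'\max(\|C'-C\|,R/N)$ for some $C'\in U$. Markov's inequality, summed over $r=2^lR/N$, gives $\mathbb P(\mathrm{Bad}(C))\le A/(\varepsilon'\sqrt R)$.

This event depends only on the points outside $\bigcup_kO_k$. Apply (5) with $B_k=O_k$, using $\Lambda_N\le A$ and (6):
$$\limsup_N\mathsf Q_N(\mathrm{Bad}(C_P))\le Ae^{-\kappa M^2}+\frac{AM^{dK}}{\varepsilon'\sqrt R}.$$
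The right side vanishes on letting $R\to\infty$ and then $M\to\infty$.

Finally, $G_N$ and $G$ are the same smooth function of $W$ and $w$, and $w$ is Lipschitz on $U$. When $\sup|\Delta|$ is small, it follows that
$$\|(G_N-G)(C')-(G_N-G)(C)\|\le A|\Delta(C')-\Delta(C)|+A\sup|\Delta|\,\|C'-C\|.$$
Take $C=C_P$, use $G_N(C_P)=C_P$, and choose $\varepsilon'$ small. ∎

From now on $C^*$ is stable. For small $\varepsilon$ there is $\rho<1$ such that $\mathcal G(\varepsilon,R)$ implies
$$\|G_N(C)-C_P\|\le\rho\max(\|C-C_P\|,R/N)\qquad(C\in U).\tag{8}$$

**Proof of Theorem 3.3.** By (8), every element of $\mathcal F_N(U)$ has centers within $R/N$ of $C_P$. It therefore has the form $P^S$ with $S\subset\omega_L(P)$, provided $L\ge AR$. Tightness of $\#\omega_L(P)$ and Lemma B.3 give the claims on labels and losses. They also show that the losses are distinct with probability tending to one, and that
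$$\lim_{M\to\infty}\limsup_N\mathsf Q_N(\#\mathcal F_N(U)>M)=0.\tag{9}$$
Thus a best element exists with probability tending to one, and $\mathsf Q_N(P\text{ is best})\to1$.

On the good events of Lemmas B.3 and B.4, $P$ is best exactly when $\omega_L(P)$ has no improving subset. One direction follows from the representation $P^S$. For the other, if $S$ is improving, K-means started at $P^S$ ends in $\mathcal F_N(U)$ with loss below $F(P)$. Let $N\to\infty$, and then $L,R\to\infty$, in Proposition B.2. We obtain
$$\mathbb P(\Pi\text{ has no improving finite subset})=\det(I-J).\tag{10}$$

The proof of Theorem 3.1 also gives
$$\beta_r=\frac{\mathbb P(\Pi\text{ has no improving subset of size at most }r)}{\det(I-J)}.$$
By (10), $\beta_r\downarrow1$. ∎

## C. Proofs in Sections 4 and 5

### C.1 The Direction of Approach

**Proof of Proposition 4.1.** For $C\in\mathcal B$, put $e_s=G^s(C)-C^*$. Then $e_{s+1}=Je_s+o(\|e_s\|)$. Let $\lambda_2$ be the second eigenvalue of $J$.

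Suppose that, for some $\alpha$, the vector $e_s$ is a nonzero element of $\operatorname{Cone}(\pm v,\alpha)$ for infinitely many $s$. Repeated use of Lemma A.2 then shows that $C\in\mathcal B_\pm$. Otherwise $\langle e_s,v\rangle=o(\|e_s\|)$, and so $\limsup_s\|e_s\|^{1/s}\le\lambda_2$.

Now take two starts in a small ball around $C^*$ that differ by a nonzero multiple of $v$. Lemma A.2, with small $\alpha$, shows that the difference of their orbits decays no faster than $((\lambda+\lambda_2)/2)^s$. At least one of them therefore lies in $\mathcal B_+\cup\mathcal B_-$. Each line parallel to $v$ contains at most one exceptional start in the ball, and Fubini's theorem finishes the proof. ∎

**Lemma C.1.** Suppose that $\lambda$ is simple, and fix $\alpha\in(0,\frac12]$ and $\eta>0$. There is $R_0$ with the following property. Let $R\ge R_0$, let $L\ge AR$, and let $\mathcal K\subset\mathcal B_+\cup\mathcal B_-$ be compact. For large $N$, outside $\mathsf Q_N$-measure $\eta$, every run started in $\mathcal K\cap\mathcal B_\pm$ visits an assignment $P^S$ with
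$$S\subset\omega_L(P),\qquad a_S\in\operatorname{Cone}(\pm v,\alpha),\qquad\|a_S\|\ge R.$$
From then on it follows $\Psi$, through sets whose sums have norm at most $L/(2A_0)$.

**Proof.** Choose a small $\varepsilon$ for which Lemma A.2 applies to $J$ with openings $\alpha/4$ and $\alpha/2$. Choose a ball $U'\subset U$ around $C^*$ on which $\|DG-J\|\le\varepsilon/2$. Each of the two sets
$$(U'\setminus\{C^*\})\cap\big(C^*+\operatorname{Cone}(\pm v,\alpha/4)\big)$$
is mapped by $G$ into its own interior. By compactness, some iterate $G^{s_1}$ maps $\mathcal K\cap\mathcal B_\pm$ into a compact subset of the corresponding interior.

Put $u_s=N(G_N^s(C)-C_P)$. By the uniform law of large numbers and (6), outside $\mathsf Q_N$-measure $o(1)$ we have $G_N(U')\subset U'$, and $u_{s_1}$ lies in $\operatorname{Cone}(\pm v,\alpha/2)$ with norm of order $N$. On $\mathcal G(\varepsilon/2,R)$,
$$\|u_{s+1}-Ju_s\|\le\varepsilon\max(\|u_s\|,R)\qquad(s\ge s_1).$$
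While $\|u_s\|\ge R$, the next iterate stays in the same cone, and the norm is multiplied by a factor in $[\lambda/2,\rho]$.

Let $s$ be the last index with $\|u_s\|\ge2R$. By (8), $u_{s-1}$ and all later iterates have norm at most $8R/\lambda^2$. The cell partitions they generate therefore have the form $P^S$ with $S\subset\omega_L(P)$. Apply Lemma B.3, and choose $R_0$ by Lemma B.4. ∎

### C.2 Proof of Theorem 4.2

We first prove that, for some $R_*$, the process $\Pi$ has the following property with positive probability:

$(*)$ Every finite set $S$ with $a_S\in\operatorname{Cone}(\pm v,\frac12)$ and $\|a_S\|\ge R_*$ has a $\Psi$-orbit that ends at a singleton $\{z\}$ with $t_z>\frac12\|a_z\|^2$.

We do this by changing the intensity on a bounded range of $t$. The change steers the orbit gradually toward a single direction, where its last steps can be prescribed.

**Step 1: a path of matrices.** Since $\langle v,Jv\rangle>0$, there is a point $x_0$ in the support of some $\sigma_{ij}$ such that $a_0=a_{ij}(x_0)$ is not orthogonal to $v$. Put $b=\|a_0\|^2$ and
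$$J_1u=\frac{a_0\langle a_0,u\rangle}{4b},\qquad J_\theta=(1-\theta)J+\theta J_1\quad(0\le\theta\le1).$$
For $\theta>0$, the largest eigenvalue of $J_\theta$ exceeds $(1-\theta)\lambda$. By interlacing, the second is at most $(1-\theta)\lambda$. Thus, for all $\theta\in[0,1]$, the largest eigenvalue is simple, positive and at most $\max(\lambda,\frac14)$. It has a continuous unit eigenvector $v_\theta$, with $v_0=v$ and $v_1=\pm a_0/\sqrt b$.

By Lemma A.2 and compactness, there are $\varepsilon>0$, $\rho_-\in(0,\frac12]$ and $\rho_+<1$ with the following property. If $u\in\operatorname{Cone}(\pm v_\theta,\frac12)$ and $\|u'-J_\theta u\|\le\varepsilon\|u\|$, then
$$\rho_-\|u\|\le\|u'\|\le\rho_+\|u\|,\qquad u'\in\operatorname{Cone}(\pm v_{\theta'},\tfrac12)\ \text{ whenever }|\theta'-\theta|\le\varepsilon.\tag{11}$$

**Step 2: a modified intensity.** Write $a=a_{ij}$. Choose a neighborhood $\Gamma_0$ of $x_0$ in $\Gamma_{ij}$ so small that, for $x,y\in\Gamma_0$ and $u\in\operatorname{Cone}(a_0/\sqrt b,\frac12)$,
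$$0.9b\le\langle a(x),a(y)\rangle\le1.1b,\qquad\langle a(x),u\rangle\ge\tfrac12\sqrt b\,\|u\|.\tag{12}$$
Let $\psi=\mathbf 1_{\Gamma_0}/(4b\,\sigma_{ij}(\Gamma_0))$ on marks of the types $(i,j)$ and $(j,i)$, and let $\psi=0$ on all other marks. Shrinking $\Gamma_0$, we may assume that the operator $J'u=\int a\langle a,u\rangle\psi\,d\sigma_{ij}$ is within $\varepsilon/3$ of $J_1$.

For $\delta,T>0$, put
$$\theta(t)=\min\big(1,\max(0,1-\delta\log(t/T))\big),\qquad R_*=Te^{1/\delta}.$$
Let $\Pi'$ be the Poisson process whose intensity is that of $\Pi$ multiplied by $1-\theta(t)+\theta(t)\psi$. This factor is bounded and equals $1$ for $t\ge R_*$. The law of $\Pi'$ is therefore absolutely continuous with respect to that of $\Pi$, and it suffices to prove that $(*)$ has positive probability for $\Pi'$.

Put $Y(u)=\sum_{z\in\Pi'}a_z\mathbf 1[t_z<\langle a_z,u\rangle]$, so that $a_{\Psi(S)}=Y(a_S)$. If $\theta$ were constant, the two directions of each interface would combine to give $\mathbb EY(u)=((1-\theta)J+\theta J')u$. Replacing $\theta(t)$ by $\theta(\|u\|)$ causes an error of at most
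$$A(1+\sup\psi)\,\delta\int_0^{A_0\|u\|}\big|\log(t/\|u\|)\big|\,dt=O(\delta)\|u\|.$$
Fix $\delta$ so that this is at most $\varepsilon\|u\|/3$ and $\delta\log(1/\rho_-)\le\varepsilon$.

By the Poisson form of (4), $\mathbb E\sup_{\|u\|\le r}\|Y(u)-\mathbb EY(u)\|\le A\sqrt r$, uniformly in $T$. Put $r_0=\rho_-T/A_0$. Markov's inequality on dyadic scales shows that, with probability tending to one as $T\to\infty$,
$$\|Y(u)-J_{\theta(\|u\|)}u\|\le\varepsilon\|u\|\qquad\text{for all }\|u\|\ge r_0.\tag{13}$$

**Step 3: the last iterations.** On $t\le T$, the process $\Pi'$ consists of two independent families of marks on $\Gamma_0$, one for each direction. Their $t$-coordinates have rate $1/(4b)$. Require that the ordered coordinates in each family satisfy
$$0.6b<t_1<0.8b,\qquad t_l>2bl\ \text{ for all }l\ge2\text{ with }t_l\le T.\tag{14}$$
The mean spacing is $4b$, and a random walk with positive drift stays positive with positive probability. Hence (14) has probability bounded below independently of large $T$. Fix $T$ so large that (13) and (14) hold together with positive probability, and that $r_0\ge2\sqrt b$.

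On this event, consider an orbit as in $(*)$. By (11) and (13), as long as its sum $u$ has norm at least $r_0$, it lies in $\operatorname{Cone}(\pm v_{\theta(\|u\|)},\frac12)$ and shrinks geometrically. The last such $u$ has norm at most $T/A_0$, so it lies in a cone of opening $\frac12$ around $\pm a_0/\sqrt b$.

By (12), the next set belongs entirely to one of the two families and contains its first mark. If this set has $k$ elements, then $k\sqrt{0.9b}<r_0$, which gives $1.1bk\le T$.

Now let $S$ be any set of $k'$ marks from that family, where $1\le k'\le k$. By (12) and (14), $\Psi(S)$ lies in the same family and contains its first mark. It can contain the $l$-th mark, for $l\ge2$, only if $2bl<1.1bk'$. (Marks with $t>T$ are not reached, since $A_0\|a_S\|\le2A_0r_0\le T$.) Hence
$$1\le\#\Psi(S)\le\max(1,k'-1).$$
The orbit ends at the first mark $z$, and $t_z>0.6b>\frac12\|a_z\|^2$. This proves $(*)$.

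**Step 4: return to the sample.** Let $\pi=\mathbb P(\Pi\text{ satisfies }(*))/\det(I-J)>0$. Apply Lemma C.1 with $\alpha=\frac12$, $\eta=\pi/3$ and $R\ge\max(R_0,R_*)$.

Let $(*_L)$ be property $(*)$ for a configuration on $t\le L$, required only of orbits whose sums all have norm at most $L/(2A_0)$. Such orbits never reach marks with $t>L$. Thus $(*)$ for $\Pi$ implies $(*_L)$ for $\Pi_L$.

Near a tie-free configuration, $\Psi$ is locally constant. The hypotheses on $S$ in $(*_L)$ are closed conditions and the conclusion is open, so tie-free configurations satisfying $(*_L)$ are interior points of that event. Proposition B.2 therefore gives $\liminf_N\mathsf Q_N(*_L)\ge\pi$.

If $P$ satisfies both $(*_L)$ and the conclusion of Lemma C.1, every run from $\mathcal K$ ends at some $P^{\{z\}}$ with $t_z>\frac12\|a_z\|^2$. By Lemma B.3, undoing the single move $z$ decreases the loss. No output is then D-local.

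By (9), choose $M$ with $\limsup_N\mathsf Q_N(\#\mathcal F_N(U)>M)\le\pi/3$. The probability that such a $P$ exists is asymptotically at least $\pi_0=\pi/(3M)$. This constant does not depend on $\mathcal K$. ∎

### C.3 Proof of Theorem 4.4

**The leading eigenvector.** By (1), the nonzero eigenvalues of $J$, with multiplicities, are those of the integral operator with kernel $\langle a_z,a_{z'}\rangle$ on the directed interfaces. This kernel is positive when the interfaces share an index and zero otherwise. The adjacency graph of the cells is connected, so some power of the operator has a continuous, strictly positive kernel.

By the theorem of Jentzsch (1912), such an operator has a simple leading eigenvalue and a strictly positive eigenfunction. Thus $\lambda$ is simple, and $\langle a_z,v\rangle$ has constant sign and is bounded away from zero on the directed interfaces.

By symmetry, assume $\mathcal K\subset\mathcal B_+$. Call a mark *rear* if $\langle a_z,v\rangle>0$ and *front* otherwise. Marks of the same kind have nonnegative inner product, and marks of different kinds have nonpositive inner product. By continuity, the same holds for $\omega_L(P)$ outside $\mathsf Q_N$-measure $o(1)$. The rear and front parts of $\Pi$ are independent, and reversing every move exchanges their laws.

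**Identifying the output.** Let $H_L$ be the event that no nonempty set $S$ of rear marks with $t\le L$ satisfies $S\subset\Psi(S)$. For $\Pi$, these events decrease to an event $H$ that depends only on the rear marks.

Apply Lemma C.1 with $\alpha$ small. One iteration after the visit described there, the current set consists only of rear marks and contains every rear mark with $t\le\kappa R$. The map $\Psi$ takes rear sets to rear sets and preserves inclusion between them. This has two consequences:

- If $H_L$ holds, the final set, being a rear set fixed by $\Psi$, is empty. Every run ends at $P$.
- If $H_{\kappa R}$ fails through a set $S$, then $S$ is contained in all later sets. No run ends at $P$.

By Proposition B.2,
$$\limsup_N\mathsf Q_N(H_{\kappa R}\setminus H_L)\le\frac{\mathbb P(H_{\kappa R})-\mathbb P(H)}{\det(I-J)},$$
and the right side tends to zero as $R\to\infty$. Hence, letting $N\to\infty$ and then $L\to\infty$, the three events $H_L$, "all runs end at $P$", and "some run ends at $P$" agree up to vanishing $\mathsf Q_N$-measure.

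A given run ends in $\mathcal F_N(U)$ with probability tending to one, and it has only one endpoint. So all runs agree with probability tending to one, and $\mathsf Q_N(\hat P=P)\to1$. Proposition B.2 now gives $\mathbb P(H)=\det(I-J)$. Applying it once more yields, for every $L$,
$$\omega_L(\hat P)\ \text{converges in law to }\Pi_L\text{ conditioned on }H.\tag{15}$$

**Computing the probabilities.** On $H$, no rear set is improving. Otherwise, choose a subset $S$ of an improving rear set that maximizes $\frac12\|a_S\|^2-t_S$. It is nonempty, and comparison with $S\setminus\{z\}$ gives
$$t_z\le\langle a_z,a_S\rangle-\tfrac12\|a_z\|^2\qquad(z\in S).$$
Then $S\subset\Psi(S)$, which contradicts $H$.

Conditioning on $H$ does not change the law of the front marks. By (15), $\operatorname{imp}(\hat P)$ therefore converges to the number of front marks with $t_z<\frac12\|a_z\|^2$. This number is Poisson with mean $\tau/2$.

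If $S$ is a front set and $S'$ is a rear set, then $\|a_S+a_{S'}\|^2\le\|a_S\|^2+\|a_{S'}\|^2$. Consequently, $\Pi$ has no improving set exactly when neither of its two parts has one. Let $q$ be the probability that the front part has none. Independence, symmetry and (10) give $q^2=\det(I-J)$.

Finally, (15) and the characterization of the best element in Appendix B.4 give
$$\mathbb P(\hat P\text{ is best})\to\mathbb P(\Pi\text{ has no improving set}\mid H)=q=\sqrt{\det(I-J)}.\qquad∎$$

### C.4 Proof of Theorem 4.5

Some iterate of $G$ maps $\mathcal K$ into the interior of $U$. Thus, with probability tending to one, all K-means runs from $\mathcal K$ end in $\mathcal F_N(U)$. By Lemma B.4, with probability arbitrarily close to one, an element $P\in\mathcal F_N(U)$ satisfies (8) for a fixed large $R$.

All elements of $\mathcal F_N(U)$ then have centers within $R/N$ of $C_P$. A single move shifts the centers by at most $A/N$. By (8), the ensuing K-means phase stays within $(R+A)/N$ of $C_P$ and ends in $\mathcal F_N(U)$.

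Hence, for a fixed large $L$, every cell partition visited after the first stop has the form $P^S$ with $S\subset\omega_L(P)$. The loss decreases at each change, so the number of further iterations is $O(2^{\#\omega_L(P)})$. This is tight by Proposition B.2.

For a start in $\mathcal B_\pm$, the proof of Lemma C.1 shows that $\|u_s\|$ falls from order $N$ to order $R$, by a factor of at least $\lambda/2$ per step. K-means itself therefore takes at least order $\log N$ iterations. ∎

### C.5 Proof of Corollary 5.1

On ordered centers, $G$ is affine:
$$G_1=\frac{c_1+c_2}4,\qquad G_k=\frac{c_{k-1}+2c_k+c_{k+1}}4\quad(1<k<K),\qquad G_K=\frac{c_{K-1}+c_K}4+\frac12.$$
Its linear part has eigenvectors $(\sin(\pi j(k-\frac12)/K))_k$ and eigenvalues $\cos^2(\pi j/2K)$, for $1\le j\le K$. There is therefore a unique ordered equilibrium. It is stable and attracts all ordered starts, and
$$\tau=\frac{K-1}2,\qquad\det(I-J)=\prod_{j=1}^{K-1}\sin^2\frac{\pi j}{2K}=\frac K{4^{K-1}}.$$
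Corollary 3.2 gives part 1. Its proof also shows that, with probability tending to one, all fixed points have centers in $U$ after relabelling. The best element of $\mathcal F_N(U)$ is then the global optimum.

Every ordered start outside the hyperplane $\langle C-C^*,v\rangle=0$ lies in $\mathcal B_+\cup\mathcal B_-$. For either initialization, the conditional law of the start given the sample converges weakly, almost surely, to a deterministic absolutely continuous law. For K-means++, this holds because the averages that normalize its sampling probabilities converge uniformly to positive limits.

Consequently, for each $\eta>0$ there are compact sets $\mathcal K_\pm\subset\mathcal B_\pm$ whose conditional probabilities converge to constants with sum at least $1-\eta$. Applying Theorem 4.4 to both sets and letting $\eta\to0$ proves part 2.

With probability tending to one, all starts in $\mathcal K_+\cup\mathcal K_-$ together produce at most two outputs. A union bound over these two outputs proves part 3. ∎
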